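\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress,super]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Identifiability of Canonical Dynamic Causal Models by Rolle's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Shortened Title:} A Short Proof of Identifiability for Canonical DCM

\bigskip

\noindent\textbf{Abstract:} Dynamic causal modeling (DCM) represents interactions among brain regions by a bilinear ordinary differential equation (ODE). For Canonical DCM, Fales, Song, and Lazar give four conditions under which equally spaced samples of one trajectory determine the initial state and every connectivity parameter. Their proof relies on the uniqueness theory of real matrix logarithms and on the invertibility of an integrated matrix exponential. We give a self-contained proof that needs neither. If two models share their samples, then their discrepancy along each eigenmode, after exponential rescaling, is a real periodic function. Rolle's theorem then forces the two vector fields to agree. The argument identifies connectivity and driving input together, and it extends in a few lines to repeated real eigenvalues.

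\bigskip

\noindent\textbf{Keywords:} identifiability, aliasing, affine dynamical systems, effective connectivity

\section{Introduction}

Many scientific models evolve in continuous time but are observed on a regular grid. A basic question about such a model is whether noise-free data determine its parameters, the property that Bellman and {\AA}str{\"o}m\cite{bellman} call structural identifiability. Regular sampling creates a particular obstacle, known as aliasing: two systems can agree at every observation and differ in between.\cite{phillips,yue}

For linear and affine ODEs, the established way to exclude aliasing is to recover the one-step transition matrix and take its logarithm. Culver\cite{culver} characterizes, through the Jordan form, the matrices whose real logarithm is unique. Stanhope et al\cite{stanhope} and Wang et al\cite{wang} use uniqueness of the logarithm to identify linear systems from one sampled trajectory. Duan et al\cite{duan} treat affine systems, where the constant term must be recovered as well.

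In functional MRI, the same question arises for dynamic causal modeling (DCM).\cite{friston} Fales et al\cite{fales} introduce Canonical DCM (CDCM), and their main theorem gives sufficient conditions for its identifiability under a block design. Their proof, the only one we know of, embeds each block in a linear system of one higher dimension and applies three results of Duan et al.\cite{duan} The first computes the transition matrix from the data. The second gives uniqueness of its real logarithm. The third inverts an integrated matrix exponential to obtain the driving input. The blocks are then combined through two Kronecker-product systems.

In this paper, we prove the same theorem by comparing two candidate trajectories directly. Our main contribution is to replace the logarithm and the subsequent inversion by one application of Rolle's theorem. The only other tools are the solution formula for an affine ODE and the fact that an affine map is determined by its values on an affine basis. Two smaller points follow. First, the eigenvalues in the theorem need not be distinct. Second, the transfer to the observed signal is equally short, although it requires a condition on the final scan that the original statement omits.

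Several ingredients come from earlier work. The outer plan, which treats the blocks, then the network parameters, then the initial state, is that of Fales et al,\cite{fales} as is the triangularity argument for the observed signal. That $d+2$ samples in $\R^d$ can determine the one-step map is in Duan et al.\cite{duan} Dividing by an exponential before applying Rolle's theorem is a classical way to count zeros of exponential sums,\cite{polya} and dividing by one to obtain a periodic function is familiar from Floquet theory.\cite{floquet} What we add is the combination of these two devices to exclude aliasing.

Section~\ref{sec:example} shows the idea in an example, and Section~\ref{sec:methods} sets out the model and the tools. The results are stated in Section~\ref{sec:id} and discussed in Section~\ref{sec:discussion}. Complete proofs appear in the Supplementary Materials.

\section{Motivating Example}\label{sec:example}

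Identify $\R^2$ with $\mathbb{C}$, and sample at multiples of $r>0$. Put $\lambda=-1+\pi i/(2r)$ and $\lambda'=\lambda+2\pi i/r$. The trajectories $z(t)=e^{\lambda t}$ and $z'(t)=e^{\lambda' t}$ solve different real linear systems. (Throughout, a prime marks a competing model and a dot marks a time derivative.) Their samples coincide, even though the first three, $1$, $ie^{-r}$, and $-e^{-2r}$, are not collinear. The rescaled discrepancy is
\[
e^{-\lambda t}\{z'(t)-z(t)\}=e^{2\pi i t/r}-1.
\]
This function is periodic, and its derivative never vanishes. By Rolle's theorem, no real-valued function has both properties. We show that this observation suffices to exclude aliasing when the true eigenvalues are real.

\section{Methods}\label{sec:methods}

\subsection{Model Specification}

We work with the model of Fales et al.\cite{fales} For $d$ regions and $m$ stimuli, the neural state $z(t)\in\R^d$ is the continuous solution of
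\begin{equation}\label{eq:dcm}
\dot z(t)=\Big(A+\sum_{i=1}^m u_i(t)B_i\Big)z(t)+Cu(t),\qquad z(0)=s^*.
\end{equation}
The unknowns are $s^*\in\R^d$ and $\theta^*=(A,B_1,\dots,B_m,C)$, where $A,B_i\in\R^{d\times d}$ and $C\in\R^{d\times m}$. We write $z(t;s,\theta)$ for the solution with other parameter values.

Let $t_j=jr$, where $r>0$ is the repetition time. The scan times $t_1,\dots,t_n$ are divided into consecutive blocks, with block $b$ starting at the scan time $t^{(b)}$. The known input $u(t)\in\{0,1\}^m$ is constant on $[0,r)$, and it equals $u^{(b)}$ from $t^{(b)}$ until the next block begins or the session ends. Within block $b$, the state therefore follows the affine vector field $x\mapsto A^{(b)}x+c^{(b)}$, where
\[
A^{(b)}=A+\sum_{i=1}^m u^{(b)}_iB_i,\qquad c^{(b)}=Cu^{(b)}.
\]

The observed signal has mean
\begin{equation}\label{eq:obs}
\mathbb{E}[y(t_j)]=\mu(t_j)+\beta,\qquad \mu(t_j)=\sum_{i=0}^j h(t_i)\,z(t_{j-i}),
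\end{equation}
where $\beta\in\R^d$ is an intercept and $h(t)=e^{-t}\{t^5/5!-t^{15}/(6\cdot 15!)\}$ is the canonical hemodynamic response function. Note that $h(0)=0$.

\subsection{Two Facts About Affine Maps}

\begin{enumerate}
\item[(F1)] Over a time $t$, the ODE $\dot x=Gx+g$ carries a point $x$ to
\[
F_t(x)=e^{tG}x+\int_0^t e^{\sigma G}g\,d\sigma .
\]
This is the variation of constants formula. We use only that the flow $F_t$ is an affine bijection with linear part $e^{tG}$.

\item[(F2)] Call $p_0,\dots,p_q\in\R^q$ an \emph{affine basis} if the square matrix formed by the vectors $(p_j,1)\in\R^{q+1}$ is invertible. Two affine maps that agree on an affine basis are equal. Indeed, their difference is a linear function of $(p,1)$ that vanishes on a basis of $\R^{q+1}$.
\end{enumerate}

\section{Identifiability of Model Parameters}\label{sec:id}

The definition and assumptions below are those of Fales et al,\cite{fales} with their two matrix invertibility conditions expressed in the language of (F2).

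\begin{definition}
System \eqref{eq:dcm} is $(s^*,\theta^*)$-identifiable if $(s^*,\theta^*)$ is the only real pair $(s',\theta')$ with $z(t_j;s',\theta')=z(t_j;s^*,\theta^*)$ for all $j=1,\dots,n$.
\end{definition}

Two assumptions restrict the \textit{design}:
\begin{enumerate}
\item[(A1)] Every block contains at least $d+2$ scan times, counting its first.
\item[(A2)] There is a set $\mathcal{B}^*$ of $m+1$ blocks whose inputs $u^{(b)}$ form an affine basis of $\R^m$.
\end{enumerate}
Two more restrict the \textit{true parameters and trajectory}:
\begin{enumerate}
\item[(A3)] The eigenvalues of $A^{(b)}$ are real and distinct for every $b\in\mathcal{B}^*$.
\item[(A4)] The states $z(t^{(b)}+jr)$, $j=0,\dots,d$, form an affine basis of $\R^d$ for every $b\in\mathcal{B}^*$.
\end{enumerate}
The competing pair $(s',\theta')$ is unrestricted, so its block matrices may have complex or repeated eigenvalues. The block matrices of either model may be singular.

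\begin{theorem}[Fales et al\cite{fales}]\label{thm:main}
Under (A1)--(A4), system \eqref{eq:dcm} is $(s^*,\theta^*)$-identifiable.
\end{theorem}

The proof is in Supplementary Material~\ref{pf:main}. Within a block, two models with the same samples have the same one-step map, so their rescaled discrepancy along any eigenmode is periodic. A critical point of this function recurs in each of $d+1$ sampling intervals. The two vector fields then agree along that mode on an affine basis, and hence everywhere. Assumption (A2) carries the agreement from the selected blocks to all inputs.

The proof never compares one eigenvalue with another, and taking the modes in triangular order removes the need for distinctness.

\begin{prop}\label{prop:repeated}
Theorem~\ref{thm:main} remains true if (A3) requires only that the eigenvalues be real.
\end{prop}

This allows, for example, a feedforward network whose regions have equal self-inhibition. The proposition can also be deduced from the Jordan-block criterion of Duan et al,\cite{duan} but the proof in Supplementary Material~\ref{pf:repeated} does not use it.

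We next pass from the neural state to the observed signal. As in the companion theorem of Fales et al,\cite{fales} the comparison varies $(s,\theta)$ and leaves $\beta$ fixed. Once $\mu$ is known, $\beta$ can be read from \eqref{eq:obs}.

\begin{theorem}\label{thm:bold}
Suppose $h(r)\neq0$, and fix $\beta$. Then $\mathbb{E}[y(t_1)],\dots,\mathbb{E}[y(t_n)]$ determine $z(t_0),\dots,z(t_{n-1})$. They also determine $(s^*,\theta^*)$ if (A1)--(A4) hold and
\begin{equation}\label{eq:last}
t^{(b)}+(d+1)r\le t_{n-1}\quad\text{for every } b\in\mathcal{B}^*.
\end{equation}
\end{theorem}

Condition \eqref{eq:last} follows from (A1) unless the final block belongs to $\mathcal{B}^*$ and has exactly $d+2$ scans. It is not stated by Fales et al,\cite{fales} but Supplementary Material~\ref{sec:last} shows that it cannot simply be dropped, because $z(t_n)$ does not enter any observed mean. Theorem~\ref{thm:main} needs no such condition.

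\section{Discussion}\label{sec:discussion}

The earlier proof writes the parameters as explicit functions of the data, and must justify each inversion along the way. Identifiability asks only that two candidates coincide, and for this a scalar argument is enough. The proof given here has no augmented ODE, matrix logarithm, Jordan form, or Kronecker product.

When the eigenvalues are distinct, there is a familiar shortcut to uniqueness of the logarithm: a logarithm commutes with its exponential and so shares its eigenvectors. That route depends on distinctness, and it still leaves the driving input to a second argument. Rolle's theorem handles the whole vector field at once. It also shows where real eigenvalues are needed, since it is the one step of the within-block argument that fails in Section~\ref{sec:example}.

Two questions lie outside these results. The first is identifiability from the observed signal when the competing model may also change $\beta$. The second is stability under noise, which would require quantitative forms of (A2) and (A4).

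\clearpage
\appendix
{\centering\LARGE Supplementary Materials\par}

\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Let $z$ be the true trajectory, and suppose that $z'=z(\cdot\,;s',\theta')$ agrees with it at $t_1,\dots,t_n$.

\medskip
\textbf{Step (i) --} \textit{The two vector fields agree in each block $b\in\mathcal{B}^*$.}

Call these fields $f$ and $f'$, call their flows $F_t$ and $F'_t$, and let $G=A^{(b)}$ be the linear part of $f$. Measure time from $t^{(b)}$ and work on $[0,(d+1)r]$, which lies in the block by (A1). Put $v_j=z(jr)=z'(jr)$. Both $F_r$ and $F'_r$ send $v_j$ to $v_{j+1}$ for $j=0,\dots,d$, so $F_r=F'_r$ by (A4) and (F2). From this equality and the two ODEs, the discrepancy $\delta=z'-z$ satisfies
\begin{equation}\label{eq:delta}
\delta(t+r)=e^{rG}\delta(t),\qquad \dot\delta(t)=G\delta(t)+(f'-f)(z'(t)).
\end{equation}

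Let $w^\top G=\lambda w^\top$ with $w$ and $\lambda$ real, and put $\phi(t)=e^{-\lambda t}w^\top\delta(t)$. Then \eqref{eq:delta} gives
\begin{equation}\label{eq:phi}
\phi(t+r)=\phi(t),\qquad \dot\phi(t)=e^{-\lambda t}\,w^\top(f'-f)(z'(t)).
\end{equation}
By Rolle's theorem, $\dot\phi$ vanishes at some $\tau\in(0,r)$, and by periodicity it vanishes at $\tau+jr$ for $j=0,\dots,d$. The affine function $w^\top(f'-f)$ therefore vanishes at the points $z'(\tau+jr)=F'_\tau(v_j)$. These points form an affine basis, being the image of one under an affine bijection, so $w^\top(f'-f)=0$ by (F2). By (A3), such vectors $w$ span $\R^d$. Hence $f'=f$.

\medskip
\textbf{Step (ii) --} \textit{The parameters and initial states agree.}

By Step (i), the affine map $u\mapsto(A+\sum_i u_iB_i,\,Cu)$ agrees with its primed counterpart at $u^{(b)}$ for every $b\in\mathcal{B}^*$. By (A2) and (F2) the two maps are equal, so $\theta'=\theta^*$. Both trajectories now follow the same affine ODE on $[0,r)$ and meet at $t_1=r$. Its flow is a bijection by (F1), so $s'=s^*$.
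\end{proof}

\subsection{Proof of Proposition~\ref{prop:repeated}}\label{pf:repeated}

\begin{proof}
Only the choice of $w$ in Step (i) changes. Since $G$ has real eigenvalues, it is triangularizable over $\R$. Thus there is a real basis $w_1,\dots,w_d$ for which $w_k^\top G-\lambda_kw_k^\top$ lies in the span of $w_1^\top,\dots,w_{k-1}^\top$, with $\lambda_k$ real. The same span then contains $w_k^\top e^{rG}-e^{r\lambda_k}w_k^\top$.

Suppose inductively that $w_i^\top\delta\equiv0$ for all $i<k$. That span annihilates $\delta$, so \eqref{eq:delta} still gives \eqref{eq:phi} with $(w,\lambda)=(w_k,\lambda_k)$. As before, $w_k^\top(f'-f)=0$. Then $\phi$ is constant by \eqref{eq:phi}, and $\phi(0)=0$, so $w_k^\top\delta\equiv0$ and the induction continues. After $d$ steps, $f'=f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bold}}

\begin{proof}
Suppose two state sequences first differ at $t_k$, where $0\le k\le n-1$. Since $h(0)=0$, their means at $t_{k+1}$ differ by $h(r)\{z'(t_k)-z(t_k)\}\neq0$. This proves the first claim. The proof of Theorem~\ref{thm:main} uses agreement only at $t_1$ and at the times $t^{(b)}+jr$ with $b\in\mathcal{B}^*$ and $0\le j\le d+1$. By \eqref{eq:last}, none of these is later than $t_{n-1}$, which proves the second claim.
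\end{proof}

\section{The Role of the Final Scan}\label{sec:last}

Take $d=m=1$ and $n=6$, with $u=0$ before time $4r$ and $u=1$ from then on. The blocks are $\{t_1,t_2,t_3\}$ and $\{t_4,t_5,t_6\}$. Let $s^*=1$, $A=-1$, and $B_1=C=0$. Then $z(t)=e^{-t}$, and (A1)--(A4) hold.

Now take $s'=1$, $A'=-1$, $B_1'=1$, and $C'=(e^{-5r}-e^{-4r})/r$. This trajectory equals $e^{-t}$ up to time $4r$ and then has constant slope $C'$, so it agrees with $z$ at $t_0,\dots,t_5$. Since $h(0)=0$, the two models have the same mean at all six scans. The second claim of Theorem~\ref{thm:bold} is therefore false without \eqref{eq:last}.

\end{document}
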